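\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title[Trim Turnpikes in Measure]{Trim Turnpikes in Measure for Optimal Control Problems with Relabeling Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With incompressible fluids in mind, we study optimal control problems whose symmetry group consists of the volume-preserving diffeomorphisms of a closed manifold, the final configuration being free. We assume that the optimal velocity has an exponential turnpike, in the $C^1$ norm, toward a smooth steady field. We prove that the optimal flow map then follows a trim. Outside a set of particles of arbitrarily small volume, the exponential estimate holds at any smaller rate, with a constant independent of the horizon. No hyperbolicity, ergodicity or bound on the Lyapunov exponents of the steady flow is required. The trim through the configuration at time $T/2$ works in $L^1$ when the topological entropy is below the turnpike rate, but can fail for every particle otherwise. Examples show that the exceptional set, the loss of rate and the incompressibility of the steady flow cannot be removed. We verify the assumption for a tracking problem for the Euler equations near a steady state.
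\end{abstract}

\maketitle

\section{Introduction}

Solutions of many optimal control problems (OCPs) on a long interval $[0,T]$ stay close to one steady state, except during an initial and a final transient. This is the turnpike property. Under a hyperbolicity condition, the distance to the steady state is of order $e^{-\mu t}+e^{-\mu(T-t)}$ \cite{TZ15}; see \cite{TZ25} for a survey.

In the presence of a symmetry, the steady state is replaced by a \emph{trim}, a motion along a one-parameter subgroup \cite{FDF05,FFOSW22,Tre23}. Fla{\ss}kamp, Maslovskaya, Ober-Bl\"obaum and Wembe \cite{FMOW24} proved an exponential trim turnpike theorem that covers non-abelian groups. They apply the static theorem to the reduced problem, and then compare the group variable with the trim that agrees with it at time $T/2$. A compactness hypothesis prevents the trim from amplifying errors. Their main non-abelian example is the rigid body.

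Since Arnold \cite{Arn66}, the ideal fluid has been viewed as a rigid body whose group consists of the volume-preserving diffeomorphisms of the fluid domain $M$. The goal of this paper is to decide whether the trim turnpike survives this change of group. We consider
\begin{equation}\label{eq:ocp}\tag{OCP}
\begin{aligned}
\min_u\ &\int_0^T f^0(y(t),u(t))\,dt,\\
\text{s.t.}\ &\begin{cases}
\dot y=f(y,u),\quad y(0)=y_0,\quad \varphi_T(y(T))=0,\\
\dot g_t=\xi(y,u)\circ g_t,\quad g_0=\id,
\end{cases}
\end{aligned}
\end{equation}
where $\xi(y,u)$ is a divergence-free vector field on $M$ and $g_t(x)$ is the position of the particle labeled $x$. Suppose that the optimal velocity has a turnpike $\bar\xi$ with rate $\mu$, and let $\phi^t$ be the flow of $\bar\xi$. \emph{Is there a relabeling $h$ such that $g_t$ stays close to the trim $\phi^t\circ h$?}

If $\|D\phi^t\|\le ce^{\lambda|t|}$ with $\lambda<\mu$, the argument of \cite{FMOW24} carries over. However, $\mu$ is determined by the cost, which does not see the particles, and steady flows can have chaotic streamlines \cite{Dom86}. Errors may therefore be amplified much faster than the velocity converges.

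Known turnpike theorems for fluids concern the velocity \cite{Zam18}. Unobserved states are treated for linear-quadratic problems in \cite{PiS20}, and Lagrangian turnpikes that solve a static problem appear in mean-field control \cite{BCST26}. In dynamical systems, exponentially decaying errors are known to be shadowed under a gap condition on the rates \cite{Hir94,BH96}, or under hyperbolicity or dichotomy assumptions \cite{Pil99,BD20}. For incompressible flows, $C^1$-robust shadowing of all decaying errors even forces the flow to be Anosov \cite{BR13}.

Our main result is that none of these conditions is needed if a small volume of particles is discarded. Put $\tau(t)=\min(t,T-t)$. Let $M$ be closed, let $\bar\xi$ be smooth, and let the velocity turnpike hold in the $C^1$ norm. For every $\nu\in(0,\mu)$ and every $T$ we construct a smooth volume-preserving diffeomorphism $h$ with
\[
\operatorname{vol}\Big\{x:\ \max_{0\le t\le T}e^{\nu\tau(t)}\dist\big(g_t(x),\phi^t(h(x))\big)>L\Big\}\le\gamma(L),
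\]
where $\gamma$ does not depend on $T$ and $\gamma(L)\to0$ as $L\to\infty$ (Theorem~\ref{th:main}). In particular, $g_t$ has a turnpike in the $L^2$ distance. The statement about individual particles also holds for problems without symmetry, provided that $\bar\xi$ preserves volume (Corollary~\ref{cor:passive}).

The second contribution is to determine the limits of this result. The midpoint trim of \cite{FMOW24} gives an exponential $L^1$ turnpike when $\htop(\phi^1)<\mu$, hence always on surfaces, and this threshold cannot be raised. In general the rate $\nu=\mu$ is not attained, and $\gamma$ can decay arbitrarily slowly. There is a real-analytic problem for which no choice of trims gives a uniform turnpike or an exponential $L^1$ turnpike.

The proof uses Oseledets--Pesin regularity \cite{BP07} and the usual Green operator approach to shadowing \cite{Pil99}. These produce a particle near each typical orbit of $\phi^t$. The difficulty is to show that most particles arise in this way. For autonomous systems on an infinite horizon, such a step is usually made with the absolute continuity of Pesin's stable manifolds \cite{PuS89}, as in the theory of riddled basins \cite{AYYK92}. Our problem is nonautonomous and has two boundary layers. We compare instead the volumes of exponentially thin tubes of trajectories, with a ratio close to one uniformly in $T$. The idea that exponentially small radii remove nonlinear effects is also exploited in \cite{BRH23}.

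Section~\ref{sec:red} describes the reduction and collects the tools. Section~\ref{sec:turnpike} treats the midpoint trim and then proves the main theorem. Section~\ref{sec:ex} contains the application to the Euler equations and the counterexamples. We conclude with some open questions.

\section{Reduction of systems with relabeling symmetry}\label{sec:red}

\subsection{Definitions and notation}

Let $M$ be a closed, connected, oriented Riemannian manifold of dimension $d\ge2$, and let $m$ be its normalized volume. Let $G$ be the group of volume-preserving $C^1$ diffeomorphisms of $M$. The dynamics and the cost in \eqref{eq:ocp} are invariant under the relabeling action $g\mapsto g\circ h$, $h\in G$. Smooth means $C^\infty$.

\begin{definition}
Let $\bar\xi$ be a smooth vector field with flow $\phi^t$. A \emph{steady path} is a curve $t\mapsto\phi^t(z)$, and a \emph{particle path} is a curve $t\mapsto g_t(x)$. If $\bar\xi$ is divergence-free, a \emph{trim} is a curve $\bar g_t=\phi^t\circ h$ with $h\in G$. The \emph{midpoint trim} is $\phi^{t-T/2}\circ g_{T/2}$.
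\end{definition}

The weight $e^{-\nu\tau(t)}$ differs from $e^{-\nu t}+e^{-\nu(T-t)}$ by a factor of at most two. Given $\nu>0$, we equip continuous paths $[0,T]\to M$ with the metric
\[
\Delta(\alpha,\alpha')=\max_{0\le t\le T}e^{\nu\tau(t)}\dist(\alpha(t),\alpha'(t)).
\]
We write $\Delta(x,z)$ for the distance between the particle path starting at $x$ and the steady path starting at $z$. This is a continuous function on $M\times M$.

\subsection{The reduced problem}

Since $g_T$ is free, the reduced problem is obtained by deleting the equation for $g$ from \eqref{eq:ocp}. Its state $y$ may be finite- or infinite-dimensional. A solution gives the velocity $\xi_t=\xi(y(t),u(t))$, and $g_t$ is reconstructed as the flow of $\xi_t$.

\begin{definition}
A family of $C^1$ vector fields $\xi_t$, measurable in $t$, satisfies the \emph{velocity turnpike estimate} toward $\bar\xi$, with constants $K,\mu>0$, if
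\begin{equation}\label{eq:V}\tag{V}
\|\xi_t-\bar\xi\|_{C^1}\le Ke^{-\mu\tau(t)}\qquad\text{for a.e. }t\in[0,T].
\end{equation}
\end{definition}

If $\xi$ is a Lipschitz map into the $C^1$ vector fields, then \eqref{eq:V} follows from an exponential turnpike estimate for $(y,u)$, such as the one of \cite{TZ15} used in \cite{FMOW24}. Optimality enters Section~\ref{sec:turnpike} only through \eqref{eq:V}.

\subsection{Tools from ergodic theory and optimal transport}

Let $\bar\xi$ be smooth and divergence-free, and write $\phi=\phi^1$. The following form of the multiplicative ergodic theorem requires neither ergodicity nor nonzero exponents.

\begin{theorem}[Oseledets, Pesin; see \cite{BP07}]\label{th:osel}
Let $\eta>0$. On an invariant Borel set of full measure there are a $D\phi$-invariant splitting of $T_zM$, with projections $\Pi_i(z)$, invariant numbers $\lambda_i(z)$, and a finite Borel function $\ell\ge1$ such that, for all $k\in\mathbb Z$,
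\[
\|D\phi^k(z)\Pi_i(z)\|\le\ell(z)e^{\lambda_i(z)k+\eta|k|},\qquad
\ell(\phi^kz)\le e^{\eta|k|}\ell(z).
\]
\end{theorem}

We set $\ell=\infty$ outside this set.

\begin{theorem}[Kozlovski \cite{Koz98}]\label{th:koz}
For a smooth map $\psi:M\to M$,
\[
\htop(\psi)=\lim_{n\to\infty}\frac1n\log\int_M\|(D\psi^n)^\wedge\|\,dm,
\]
where $\wedge$ denotes the induced map on the full exterior algebra.
\end{theorem}

Let $(\mathcal C,\Delta)$ be a compact metric space. For $L>0$ and a signed measure $\sigma$ of total mass zero, put
\[
|\sigma|_L=\sup\Big\{\int F\,d\sigma:\ |F(\alpha)-F(\alpha')|\le\min\big(1,\Delta(\alpha,\alpha')/L\big)\Big\}.
\]
If $P$ and $Q$ are positive measures of equal mass, the Kantorovich--Rubinstein theorem \cite{Vil03} states that
\begin{equation}\label{eq:KR}
|P-Q|_L=\min_\Gamma\int\min(1,\Delta/L)\,d\Gamma,
\end{equation}
where $\Gamma$ ranges over the couplings of $P$ and $Q$.

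The last tool is well known for the cube \cite{BG03}. We include the argument for manifolds.

\begin{lemma}\label{lem:approx}
Every coupling $\Gamma$ of $m$ with itself is a weak limit of measures $(\id,h)_*m$, where $h\in G$ is smooth and isotopic to the identity.
\end{lemma}

\begin{proof}
Up to a null set, partition $M$ into finitely many open sets $O_i$ of small diameter, each contained in an oriented volume-preserving chart. Fill each $O_i$, up to volume $o(1)$ as $s\to0$, with disjoint closed coordinate cubes of volume $s$. The matrix $\Gamma(O_i\times O_j)$ has row and column sums $m(O_i)$. Hence there is an injective partial map on the set of cubes that sends $(\Gamma(O_i\times O_j)-o(1))/s$ cubes of $O_i$ to cubes of $O_j$.

Realize this map by coordinate translations, defined on slightly larger disjoint discs. Since $M$ is connected and $d\ge2$, the disc theorem extends them to a diffeomorphism isotopic to the identity. The complement of the cubes is connected, so Moser's deformation \cite{Mos65}, supported in this complement, makes the extension volume-preserving without changing it on the cubes. Let $s\to0$, and then refine the partition.
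\end{proof}

\section{From the velocity turnpike to the trim turnpike}\label{sec:turnpike}

Throughout this section $\bar\xi$ is smooth and divergence-free, $K>0$ and $0<\nu<\mu$. The letter $c$ denotes positive constants that depend only on $M,\bar\xi,K,\mu,\nu$.

\subsection{The midpoint trim}

We first adapt the argument of \cite{FMOW24}. After integration over the particles, only the average amplification of errors matters.

\begin{proposition}\label{prop:mid}
Let $\xi_t$ be divergence-free and satisfy \eqref{eq:V}. If $\htop(\phi)<\mu$, the midpoint trim satisfies
\[
\int_M\dist(g_t(x),\bar g_t(x))\,dm(x)\le ce^{-\mu\tau(t)},\qquad t\in[0,T].
\]
The entropy condition always holds when $d=2$.
\end{proposition}

\begin{proof}
As $s$ runs from $t$ to $T/2$, the curve $s\mapsto\phi^{t-s}(g_sx)$ joins $g_t(x)$ to $\bar g_t(x)$. Its velocity is $D\phi^{t-s}(g_sx)(\xi_s-\bar\xi)(g_sx)$, and $\tau(s)=\tau(t)+|s-t|$ on this interval. Fix $\lambda\in(\htop(\phi),\mu)$. Theorem~\ref{th:koz}, applied to $\phi$ and $\phi^{-1}$, gives $\int\|D\phi^s\|\,dm\le ce^{\lambda|s|}$ for all $s\in\R$. Since $g_s$ preserves $m$, the mean length of the curve is at most $ce^{-\mu\tau(t)}\int_0^\infty e^{(\lambda-\mu)s}ds$. Finally, flows on closed surfaces have zero entropy \cite{You77}.
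\end{proof}

\begin{remark}
Let $M$ be a compact Lie group with a bi-invariant metric, and let all fields be left-invariant. Then the entropy vanishes and the integrand does not depend on $x$, so we recover the estimate of \cite{FMOW24} for compact groups.
\end{remark}

\subsection{The linearized reconstruction equation}

We now drop the entropy condition. Set
\[
\beta=\min(\mu,3\nu/2),\qquad \eta=(\beta-\nu)/6 .
\]
Let $\ell$ be given by Theorem~\ref{th:osel} for this $\eta$, and put $q(a)=m\{\ell>a\}$, so that $q(a)\to0$ as $a\to\infty$. For an integer $N\ge1$ and $a\ge1$, write $\tau_n=\min(n,N-n)$ and
\[
\Lambda=\{z:\ \ell(z)\le a,\ \ell(\phi^Nz)\le a\}.
\]
Since $\phi$ preserves $m$, we have $m(\Lambda)\ge1-2q(a)$.

For $z\in\Lambda$ let $z_n=\phi^nz$, and consider the normed spaces
\[
E=\bigoplus_{n=0}^NT_{z_n}M,\quad \|v\|=\max_ne^{\nu\tau_n}|v_n|,\qquad
E'=\bigoplus_{n=1}^NT_{z_n}M,\quad \|\zeta\|'=\max_ne^{\beta\tau_n}|\zeta_n|.
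\]
Define $\cL:E\to E'$ by $(\cL v)_n=v_n-D\phi(z_{n-1})v_{n-1}$. To solve $\cL v=\zeta$, we let strongly contracting directions vanish at the beginning, strongly expanding ones at the end, and only the remaining ones at the midpoint.

\begin{lemma}\label{lem:anchors}
For $z\in\Lambda$, the operator $\cL$ has a linear right inverse $R:E'\to E$ with $\|R\|\le ca$. The constant does not depend on $N$.
\end{lemma}

\begin{proof}
Let $\kappa=\nu+3\eta$. Put $n_i=0$ if $\lambda_i<-\kappa$, $n_i=N$ if $\lambda_i>\kappa$, and $n_i=\lfloor N/2\rfloor$ otherwise. Define
\[
(R\zeta)_n=\sum_i\Big(\sum_{n_i<j\le n}-\sum_{n<j\le n_i}\Big)D\phi^{n-j}(z_j)\Pi_i(z_j)\zeta_j .
\]
Then $\cL R\zeta=\zeta$. Since $\ell(z_j)\le ae^{\eta\tau_j}$, each term, multiplied by $e^{\nu\tau_n}$, has norm at most $a\|\zeta\|'e^{\omega}$, where
\[
\omega=\nu\tau_n+(\eta-\beta)\tau_j+\lambda_i(n-j)+\eta|n-j|.
\]
If $|\lambda_i|>\kappa$, then $\lambda_i(n-j)\le-\kappa|n-j|$ for the terms that occur. Using $\tau_n\le\tau_j+|n-j|$, we get $\omega\le-5\eta\tau_j-2\eta|n-j|$.

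If $|\lambda_i|\le\kappa$, then $j$ lies between $n$ and $N/2$, so $\tau_j=\tau_n+|n-j|$. This gives $\omega\le-5\eta\tau_n-\eta|n-j|$. Summing over $i$ and $j$, we obtain $\|R\|\le da/(1-e^{-\eta})$.
\end{proof}

\subsection{Matching particle paths with steady paths}

Let $r>0$, and let $\psi_1,\dots,\psi_N$ be $C^1$ diffeomorphisms with
\begin{equation}\label{eq:psi}
\dist_{C^1}(\psi_n,\phi)\le r^2e^{-\mu\tau_n}.
\end{equation}
For $x\in M$, the \emph{perturbed orbit} is defined by $x_0=x$ and $x_n=\psi_n(x_{n-1})$. We write $x\sim z$ if $\dist(x_n,\phi^nz)\le re^{-\nu\tau_n}$ for $0\le n\le N$, and set
\[
V_1(z)=m\{x:x\sim z\},\qquad V_2(x)=m\{z:x\sim z\}.
\]
These volumes are exponentially small in $N$. The key point is that their ratio can be controlled uniformly in $N$.

\begin{lemma}\label{lem:vol}
There are $c_0,c>0$, independent of $N$ and $a$, with the following property. If $r\le c_0/a$, \eqref{eq:psi} holds and $z\in\Lambda$, then $V_1(z)>0$ and
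\[
V_2(x)\le(1+car)V_1(z)\qquad\text{whenever }x\sim z .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: straightening the orbits.} For $w\in T_{z_{n-1}}M$ with $|w|<3r$, write
\[
\exp_{z_n}^{-1}\circ\,\psi_n\circ\exp_{z_{n-1}}(w)=D\phi(z_{n-1})w+W_n(w).
\]
By \eqref{eq:psi} and the smoothness of $\phi$,
\[
|W_n(0)|\le cr^2e^{-\mu\tau_n},\qquad \|DW_n(w)\|\le c\big(|w|+r^2e^{-\mu\tau_n}\big).
\]
On the ball $\mathcal B=\{v\in E:\|v\|<3r\}$, define $W(v)=(W_n(v_{n-1}))_n\in E'$. For $v\in\mathcal B$ and $v'\in E$ we obtain
\begin{equation}\label{eq:rows}
e^{\beta\tau_n}|(DW(v)v')_n|\le cre^{-(2\nu-\beta)\tau_n}\|v'\|,\qquad \|W(v)\|'\le cr^2 .
\end{equation}
The sequence $(\exp_{z_n}v_n)_n$ is a perturbed orbit exactly when $v$ belongs to
\[
\cZ=\{v\in\mathcal B:\cL v=W(v)\}.
\]
Set $\Psi(v)=v-RW(v)$. Then $\cL\Psi(v)=\cL v-W(v)$, so $\cZ=\Psi^{-1}(\ker\cL)$.

\emph{Step 2: the determinant.} We claim that, with $\eps=c_1ar$ for a suitable constant $c_1$,
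\begin{equation}\label{eq:Psi}
\|\Psi(v)-v\|\le\eps r,\qquad\|D\Psi(v)-I\|\le\eps,\qquad|\log\det D\Psi(v)|\le\eps
\end{equation}
on $\mathcal B$. The first two bounds follow from Lemma~\ref{lem:anchors} and \eqref{eq:rows}.

For the third, note that $\det D\Psi(v)=\det(I-A)$, where $A=DW(v)R$ acts on $E'$. The $n$th block row of $A$ has norm at most $s_n=car\,e^{-(2\nu-\beta)\tau_n}$. Since $2\nu-\beta\ge\nu/2$, we have $\sum_ns_n\le car$, independently of $N$. In particular $\|A\|\le1/2$ if $c_0$ is small. The $n$th diagonal block of $A^j$ is a $d\times d$ matrix of norm at most $2^{1-j}s_n$. Therefore
\[
|\log\det(I-A)|\le\sum_{j\ge1}\frac{|\tr A^j|}{j}\le2d\sum_ns_n\le car,
\]
which proves \eqref{eq:Psi}.

We enlarge $c_1$ so that exponential charts of radius $3r$ distort distances and volumes by factors of at most $e^\eps$. We then decrease $c_0$ so that $\eps\le1/4$. In particular, $\Psi$ is injective.

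\emph{Step 3: volumes of sets of orbits.} An element of $\cZ$, or of $\ker\cL$, is determined by its component in $T_zM$. We give both sets the Lebesgue measure of this component, normalized like $m$. The maps
\[
\Theta(v)=(v_0,\cL v-W(v)),\qquad\Theta_0(v)=(v_0,\cL v)
\]
have block triangular derivatives with identity diagonal blocks, so their Jacobians equal one. The map $\Theta_0\circ\Psi\circ\Theta^{-1}$ has the form $(v_0,\zeta)\mapsto(F(v_0,\zeta),\zeta)$. Hence $\det\partial_{v_0}F=\det D\Psi$. Taking $\zeta=0$, we see that the injection $\Psi:\cZ\to\ker\cL$ changes measures by a factor between $e^{-\eps}$ and $e^\eps$.

\emph{Step 4: comparison.} Let $V\in(0,\infty)$ be the measure of the ball of radius $r$ in the $d$-dimensional space $\ker\cL$. Suppose that $v'\in\ker\cL$ and $\|v'\|\le(1-\eps)r$. Then $v\mapsto v'+RW(v)$ is a contraction of $\{\|v\|\le r\}$. Its fixed point satisfies $\Psi(v)=v'$, so $v\in\cZ$ and $\exp_zv_0\sim z$. Thus
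\begin{equation}\label{eq:lower}
V_1(z)\ge e^{-2\eps}(1-\eps)^dV .
\end{equation}

Now let $x\sim z$, and write $x_n=\exp_{z_n}w_n$, where $w\in\cZ$ and $\|w\|\le r$. Steps 1--3 also apply when all $\psi_n$ equal $\phi$, with the same $\cL$ and $R$. Denote the resulting objects by $\bar\cZ$ and $\bar\Psi$. If $x\sim z'$, then $\phi^nz'=\exp_{z_n}v_n$, where $\|v\|\le2r$, $v\in\bar\cZ$ and $\|v-w\|\le e^\eps r$. So $\bar\Psi(v)$ lies in the ball of $\ker\cL$ with center $\Psi(w)$ and radius $(e^\eps+2\eps)r$. It follows that
\[
V_2(x)\le e^{2\eps}(e^\eps+2\eps)^dV .
\]
Together with \eqref{eq:lower}, this proves the lemma.
\end{proof}

We return to continuous time. In the next statement, $\xi_t$ need not be divergence-free.

\begin{proposition}\label{prop:match}
Assume \eqref{eq:V}, and let $a\ge1$. There are a time $t_0\in[0,T]$ and a measure $\Gamma$ on $M\times M$ such that:
\begin{enumerate}
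\item both marginals of $\Gamma$ are at most $m$, and its mass is at least $1-2q(a)-c/a$;
\item for $\Gamma$-almost every $(x,z)$, the particle path and the steady path that pass through $x$ and $z$ at time $t_0$ are at $\Delta$-distance at most $ca^4$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $a<1/c_0$, take $\Gamma=0$. Otherwise put $r=a^{-2}\le c_0/a$. Define $t_0$ by $e^{\mu t_0}=c_2r^{-2}$, where $c_2\ge1$ is fixed below, and let $N=\lfloor T-2t_0\rfloor$. If $N<1$, then any two paths are at distance at most $e^{\nu(t_0+1)}\diam M\le ca^4$. In this case we replace $t_0$ by $0$ and take $\Gamma=m\otimes m$.

Suppose that $N\ge1$, and put $\psi_n=g_{t_0+n}\circ g_{t_0+n-1}^{-1}$. On the interval $[t_0+n-1,t_0+n]$ we have $|\tau(t)-t_0-\tau_n|\le2$. Gronwall's inequality, for the flow and its derivative, gives $\dist_{C^1}(\psi_n,\phi)\le ce^{-\mu(t_0+\tau_n)}$. Thus \eqref{eq:psi} holds if $c_2$ is large enough. With the constant of Lemma~\ref{lem:vol}, define
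\[
d\Gamma(x,z)=\frac{\mathbf 1_\Lambda(z)\,\mathbf 1_{\{x\sim z\}}}{(1+car)V_1(z)}\,dm(x)\,dm(z).
\]
The second marginal is $(1+car)^{-1}m|_\Lambda$, which gives the bound on the mass. For fixed $x$ with $V_2(x)>0$, the density is at most $\mathbf 1_{\{x\sim z\}}/V_2(x)$ by Lemma~\ref{lem:vol}, so its integral in $z$ is at most one. If $V_2(x)=0$, this integral vanishes. This proves (1).

If $x\sim z$, Gronwall's inequality bounds the distance between the two paths by $ce^{-\nu\tau_n}$ on $[t_0+n-1,t_0+n]$. Outside $[t_0,t_0+N]$ we have $\tau(t)\le t_0+1$. The $\Delta$-distance is therefore at most $ce^{\nu t_0}\le ca^4$.
\end{proof}

\subsection{Trim turnpike for the full system}

\begin{definition}
A family of solutions of \eqref{eq:ocp}, indexed by $T$, has the \emph{exponential trim turnpike property in measure} with rate $\nu$ if there are trims $\bar g^T$ with the following property. For every $\delta>0$ there is a constant $C$ such that, for every $T$, the estimate
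\[
\dist(g_t(x),\bar g^T_t(x))\le C\big(e^{-\nu t}+e^{-\nu(T-t)}\big)\qquad\text{for all }t\in[0,T]
\]
holds for all $x$ outside a set of volume at most $\delta$. This set may depend on $T$.
\end{definition}

\begin{theorem}\label{th:main}
Let $\bar\xi$ be a smooth divergence-free vector field on $M$, and let $K>0$ and $0<\nu<\mu$. For every $T>0$ and every divergence-free $\xi_t$ satisfying \eqref{eq:V}, there is a smooth $h\in G$, isotopic to the identity, such that
\begin{equation}\label{eq:main}
m\{x:\Delta(x,h(x))>L\}\le\gamma(L):=2q(L^{1/10})+cL^{-1/10}\qquad\text{for all }L\ge1 .
\end{equation}
The function $\gamma$ depends only on $M,\bar\xi,K,\mu,\nu$ and tends to zero at infinity. Consequently, solutions of \eqref{eq:ocp} that satisfy \eqref{eq:V} with constants independent of $T$ have the exponential trim turnpike property in measure, with every rate $\nu<\mu$.
\end{theorem}

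\begin{proof}
We must combine the partial matchings of Proposition~\ref{prop:match} into one matching that works for all $L$. Let $\mathcal C$ be the compact set of all particle paths and all steady paths, with the metric $\Delta$. Let $P$ and $Q$ be the laws of these two kinds of paths when the initial point has law $m$.

Apply Proposition~\ref{prop:match} with $a=L^{1/5}$. Since $g_{t_0}$ and $\phi^{t_0}$ preserve $m$, we obtain a measure on $\mathcal C\times\mathcal C$ with marginals at most $P$ and $Q$. Completing it arbitrarily to a coupling, we get from \eqref{eq:KR}
\begin{equation}\label{eq:PQ}
|P-Q|_L\le2q(a)+c/a+ca^4/L\le2q(L^{1/5})+cL^{-1/5}.
\end{equation}

Let $L_j=2^{2^j}$. We construct measures $0=\Gamma_0\le\Gamma_1\le\cdots$ such that $\Gamma_j$ is concentrated on $\{\Delta<L_j\}$ and has marginals $P_j\le P$ and $Q_j\le Q$. Given $\Gamma_{j-1}$, we have
\[
|P_{j-1}-Q_{j-1}|_{L_j}\le L_{j-1}/L_j=L_j^{-1/2}.
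\]
By \eqref{eq:PQ} and the triangle inequality,
\[
|(P-P_{j-1})-(Q-Q_{j-1})|_{L_j}\le\delta_j:=2q(L_j^{1/5})+cL_j^{-1/5},
\]
with $c$ independent of $j$. By \eqref{eq:KR}, some coupling of $P-P_{j-1}$ and $Q-Q_{j-1}$ gives mass at most $\delta_j$ to $\{\Delta\ge L_j\}$. We obtain $\Gamma_j$ by adding to $\Gamma_{j-1}$ the restriction of this coupling to $\{\Delta<L_j\}$. The mass of $\Gamma_j$ is then at least $1-\delta_j$.

Choose $J\ge1$ with $L_J>\diam\mathcal C$. Nothing is discarded at step $J$, so $\Gamma_J$ is a coupling of $P$ and $Q$. Since $\Gamma_J\ge\Gamma_j$,
\[
\Gamma_J\{\Delta\ge L_j\}\le\delta_j,\qquad1\le j\le J .
\]
Passing to initial points, we regard $\Gamma_J$ as a coupling of $m$ with itself. The finitely many sets $\{\Delta\ge L_j\}\subset M\times M$, $j\le J$, are closed. By Lemma~\ref{lem:approx} and the portmanteau theorem, there is a smooth $h\in G$, isotopic to the identity, with
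\[
m\{x:\Delta(x,h(x))\ge L_j\}\le\delta_j+1/L_j,\qquad1\le j\le J .
\]
For $j>J$ the set on the left is empty. If $L\ge4$, choose $j\ge1$ with $L^{1/2}<L_j\le L$ to obtain \eqref{eq:main}. The range $L<4$ is covered by enlarging $c$.
\end{proof}

\begin{corollary}\label{cor:Lp}
Under the assumptions of Theorem~\ref{th:main}, the trim $\bar g_t=\phi^t\circ h$ satisfies, for $1\le p<\infty$ and $t\in[0,T]$,
\[
\|\dist(g_t,\bar g_t)\|_{L^p(m)}\le e^{-\nu\tau(t)/2}+\diam(M)\,\gamma\big(e^{\nu\tau(t)/2}\big)^{1/p}.
\]
\end{corollary}

\begin{proof}
Take $L=e^{\nu\tau(t)/2}$ in \eqref{eq:main}.
\end{proof}

Consider now an OCP with a \emph{passive state} $x\in M$, that is, a state which obeys $\dot x=\xi(y,u)(x)$ and affects neither $y$, nor the cost, nor the final constraint. Such a problem need not have any symmetry. The next result gives it a turnpike for most initial values of $x$.

\begin{corollary}\label{cor:passive}
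Let $\bar\xi$ be smooth and divergence-free, and let $0<\nu<\mu$. The fields $\xi_t$ need not be divergence-free.
\begin{enumerate}
\item If \eqref{eq:V} holds, then $m\{x:\min_z\Delta(x,z)>L\}\to0$ as $L\to\infty$, uniformly in $T$ and $\xi_t$.
\item If $\|\xi_t-\bar\xi\|_{C^1}\le Ke^{-\mu t}$ for all $t\ge0$, then for almost every $x$ there is $z\in M$ with $\dist(g_t(x),\phi^t(z))=O(e^{-\nu t})$ as $t\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $|\operatorname{div}\xi_t|\le ce^{-\mu\tau(t)}$, so the Jacobian of $g_t$ lies in $[1/c,c]$. By Proposition~\ref{prop:match}, the particles with $\min_z\Delta(x,z)>ca^4$ occupy a volume of at most $2q(a)+c/a$ at time $t_0$. This proves (1).

In case (2), \eqref{eq:V} holds for every $T$. Given $\delta>0$, choose $L$ by (1) so that the exceptional volume is at most $\delta$ for all $T$. The set of $x$ such that $\min_z\Delta(x,z)\le L$ for infinitely many integers $T$ then has volume at least $1-\delta$. For such $x$, a limit point $z$ of the corresponding minimizers satisfies $\dist(g_tx,\phi^tz)\le Le^{-\nu t}$ for all $t\ge0$.
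\end{proof}

\begin{remark}
As in \cite{FMOW24}, the trim is constructed from the optimal solution and depends on $T$. We claim no bound on the derivatives of $h$.
\end{remark}

\section{Examples}\label{sec:ex}

The first example is the fluid counterpart of the rigid body tracking problem in \cite{FMOW24}. The other two have a scalar linear-quadratic reduced problem, and they show which parts of Section~\ref{sec:turnpike} cannot be improved.

\subsection{Euler equations}

Let $M=\mathbb T^d$, and fix an integer $k>d/2+1$. Let $H^k$ be the Sobolev space of divergence-free fields, with norm $\|\cdot\|_k$, and let $\mathbb P$ be the Leray projection. Let $\bar\xi$ be any smooth steady solution of the Euler equations, for instance an ABC flow \cite{Dom86}. Among $u\in L^2(0,T;H^k)$ and $v\in C([0,T];H^k)$, we consider
\begin{equation}\label{eq:euler}
\begin{aligned}
\min\ &\int_0^T\big(\|v-\bar\xi\|_k^2+\|u\|_k^2\big)\,dt,\\
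\text{s.t.}\ &\partial_tv+\mathbb P(v\cdot\nabla v)=u,\quad v(0)=v_0,\qquad\dot g_t=v\circ g_t,\quad g_0=\id .
\end{aligned}
\end{equation}

\begin{proposition}
There are $\eps,\mu>0$ such that, if $\|v_0-\bar\xi\|_k\le\eps$, every family of minimizers of \eqref{eq:euler} has the exponential trim turnpike property in measure, with every rate $\nu<\mu$.
\end{proposition}

\begin{proof}
We verify \eqref{eq:V} by the usual dynamic programming argument. Let $w=v-\bar\xi$ and $\cE=\|w\|_k^2$. Then $\partial_tw+\mathbb P(v\cdot\nabla w+w\cdot\nabla\bar\xi)=u$. The standard $H^k$ energy estimate \cite[Ch.~3]{MB02} gives, in integrated form,
\[
\dot\cE\le c(\cE+\cE^{3/2})+2\langle w,u\rangle_k ,
\]
and solutions exist as long as $\cE$ stays bounded. This has two consequences. First, $\dot\cE\le c_1(\cE+\|u\|_k^2)$ while $\cE\le1$. Second, from any state with $\cE\le1$, the feedback $u=-(c+\frac12)w$ produces a global solution with $\dot\cE\le-\cE$, whose cost is at most $c_2$ times the starting value of $\cE$.

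For a minimizer, put $J(t)=\int_t^T(\cE+\|u\|_k^2)\,ds$. Then $J(0)\le c_2\eps^2$. If $\eps$ is small, a continuity argument gives $\cE\le(1+c_1c_2)\eps^2<1$ on $[0,T]$. Tails of minimizers are optimal, so $J\le c_2\cE\le-c_2\dot J$, and $J(t)\le J(0)e^{-t/c_2}$.

For $t\ge1$ there is $t'\in[t-1,t]$ with $\cE(t')\le J(t-1)$. Hence $\cE(t)\le(1+c_1)J(t-1)$. Since $H^k\subset C^1$, estimate \eqref{eq:V} holds with $\mu=1/(2c_2)$ and $K$ independent of $T$. Theorem~\ref{th:main} applies.
\end{proof}

\subsection{A uniformly stretching flow}\label{sec:sol}

Fix $\mu>0$ and an arbitrarily small $y_0>0$. In the remaining examples the reduced problem is
\[
\min\int_0^T(\mu^2y^2+u^2)\,dt,\qquad\dot y=u,\quad y(0)=y_0,\quad y(T)=0 .
\]
Its solution is $y(t)=y_0\sinh(\mu(T-t))/\sinh(\mu T)$. We assume $e^{-\mu T}\le1/2$, so that
\begin{equation}\label{eq:y}
0\le y(t)\le y_0e^{-\mu t}\ \text{ on }[0,T],\qquad y(t)\ge\tfrac12y_0e^{-\mu t}\ \text{ on }[0,T/2].
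\end{equation}

Let $S$ be the mapping torus of a hyperbolic automorphism of $\mathbb T^2$ with positive eigenvalues. It is the quotient of $\R^3$, with the metric $e^{2s}dw^2+e^{-2s}db^2+ds^2$, by a group of isometries of the form
\[
(w,b,s)\mapsto(e^{-\sigma}w+w_0,\ e^\sigma b+b_0,\ s+\sigma).
\]
The unit fields $X=\partial_s$ and $U=e^s\partial_b$ descend to $S$ and are divergence-free. The flow of $X$ has topological entropy $1$.

Let $B$ be a closed manifold, possibly a point, with a smooth vector field $Y$ and a smooth function $\chi:B\to[-1,1]$. On $M=S\times B$ we take
\begin{equation}\label{eq:model}
\xi(y)=\bar\xi+yU,\qquad\bar\xi=Y+\chi X .
\end{equation}
Then \eqref{eq:V} holds. Along the lift of a particle path, $\dot w=0$, $\dot s=\chi$ and $\dot b=e^sy$. Along the lift of a steady path, $b$ is constant.

Fix $\rho\in(0,1)$ below the injectivity radius of $S$. Suppose that, on some time interval, a steady path is at distance $\delta(t)\le\rho$ from a particle path. Then suitable lifts of their $S$-components remain within distance $\delta(t)$. The coordinate $s$ varies by less than $1$ along a curve of length $\rho$, so there is a constant $b'$ such that
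\begin{equation}\label{eq:lift}
|b(t)-b'|\le e^{s(t)+1}\delta(t)\qquad\text{on that interval.}
\end{equation}

\begin{proposition}
Let $M=S$ and $\xi(y)=X+yU$, so that $\htop(\phi)=1$.
\begin{enumerate}
\item Let $\mu<1$, and let $\bar g$ be the midpoint trim. There is $\rho'>0$ such that, for all large $T$, some $t\in[(1-\mu)T/4,T/2]$ satisfies $\dist(g_t(x),\bar g_t(x))\ge\rho'$ for every $x\in M$.
\item Let $\mu=1$, and define $\Delta$ with $\nu=\mu$. Then $\min_{x,z}\Delta(x,z)\to\infty$ as $T\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The point $\bar g_t(x)$ is obtained from $g_t(x)$ by following $U$ for the time
\[
\sigma(t)=e^{-s(t)}\big(b(T/2)-b(t)\big)=\int_t^{T/2}e^{t'-t}y(t')\,dt'.
\]
We have $\sigma(T/2)=0$, and \eqref{eq:y} gives $\sigma((1-\mu)T/4)\ge ce^{(1-\mu)T/4}$. Since $U$ has no zero, its flow for a small time $\sigma_0>0$ moves every point by at least some $\rho'>0$. For large $T$ we can choose $t$ with $\sigma(t)=\sigma_0$.

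(2) Suppose that $\Delta(x,z)\le L$ with $L\ge1$, and that $t_1=\log(L/\rho)<T/2$. By \eqref{eq:lift}, $|b(t)-b'|\le Le^{s(0)+1}$ on $[t_1,T/2]$. On this interval $\dot b\ge\frac12y_0e^{s(0)}$. Hence $T/2\le t_1+4eL/y_0$.
\end{proof}

Thus the entropy threshold in Proposition~\ref{prop:mid} is sharp, and Theorem~\ref{th:main} is false for $\nu=\mu$.

\subsection{Flows with reversing stretching}

We keep the model \eqref{eq:model} and let $\chi$ change sign. A long contraction followed by a long expansion separates a particle from every steady path.

\begin{lemma}\label{lem:hill}
Let $H\ge1$ satisfy $e^H>4e^2/y_0$. Suppose that, along a particle path, there are times $0\le t_1<t_*<t_2\le T/2$ with
\[
s(t_*)-\max\big(s(t_1),s(t_2)\big)\ge\mu t_*+H .
\]
Then no steady path stays within distance $\rho$ of this particle path on $[t_1,t_2]$.
\end{lemma}

\begin{proof}
Let $\bar s=\max(s(t_1),s(t_2))$. If such a steady path existed, \eqref{eq:lift} would give $b(t_2)-b(t_1)\le2e^{\bar s+1}$. On the other hand, $|\dot s|\le1$ implies $t_*-1\ge t_1$, so by \eqref{eq:y}
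\[
b(t_2)-b(t_1)\ge\int_{t_*-1}^{t_*}e^sy\,dt\ge\tfrac12y_0e^{s(t_*)-1-\mu t_*}\ge\tfrac12y_0e^{\bar s+H-1}.
\]
This contradicts the choice of $H$.
\end{proof}

\begin{proposition}\label{prop:reverse}
Let $B=(\R/2\pi\mathbb Z)^2$, $Y=\omega(\theta_2)\partial_{\theta_1}$, $\chi=\cos\theta_1$ and $\mu=1/11$, so that all fields in \eqref{eq:model} are divergence-free.
\begin{enumerate}
\item If $\omega=\sin\theta_2$, there is $c>0$ such that, for all large $T$ and every trim $\bar g$,
\[
\max_{T/56\le t\le T/2}\|\dist(g_t,\bar g_t)\|_{L^\infty}>\rho,\qquad
\max_{T/56\le t\le T/2}\|\dist(g_t,\bar g_t)\|_{L^1}\ge\frac c{T^2}.
\]
\item Let $\nu>0$, and let $\gamma_0(L)\to0$ as $L\to\infty$. There is a smooth $\omega$ such that, for all large $L$,
\[
\sup_T\inf_{h\in G}m\{x:\Delta(x,h(x))>L\}\ge\gamma_0(L).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t_0\ge H$, and consider a particle with $28/T\le\omega\le1/t_0$. Choose $t_1\in[1/\omega,(1+2\pi)/\omega)$ with $\theta_1(t_1)=-\pi/2$ modulo $2\pi$. Put
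\[
t_*=t_1+\pi/\omega<11/\omega,\qquad t_2=t_1+2\pi/\omega<14/\omega\le T/2 .
\]
Then $s(t_2)=s(t_1)$ and $s(t_*)-s(t_1)=2/\omega\ge\mu t_*+H$. By Lemma~\ref{lem:hill}, the distance from this particle to any given steady path exceeds $\rho$ at some time in $[t_0,T/2]$.

For (1), take $t_0=T/56$. The particles above have volume at least $c/T$, and the first inequality follows. The function $t\mapsto\dist(g_tx,\bar g_tx)$ has a uniform Lipschitz constant, so for each of these particles its integral over $[T/56,T/2]$ is bounded below by a positive constant. Integration in $x$ gives the second inequality.

For (2), take $L=\rho e^{\nu t_0}$ and let $T\to\infty$. The supremum is then at least $m\{0<\omega\le1/t_0\}$. It suffices to choose a smooth $\omega\ge0$ with a single zero, so flat there that this volume is at least $\gamma_0(\rho e^{\nu t_0})$ for all large $t_0$.
\end{proof}

Finally, we show that the steady flow cannot be allowed to be an arbitrary compressible one.

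\begin{proposition}
Let $B=\mathbb S^2$ and $\mu=1/11$. There are $Y$, $\chi$ and a nonempty open set of particles $x$ such that $\min_z\Delta(x,z)\to\infty$ as $T\to\infty$, for every $\nu>0$.
\end{proposition}

\begin{proof}
We use Bowen's heteroclinic attractor \cite{Tak94}. Let $Y$ have a heteroclinic cycle through two saddles $A_\pm$, and let it be linear, with eigenvalues $1$ and $-2$, in a box around each saddle. The cycle attracts a nonempty open set $O$ of points inside it. Their orbits visit the two boxes alternately, with bounded transit times. An orbit that enters a box at distance $\delta$ from the stable manifold stays for a time $\log(1/\delta)+O(1)$, and it enters the next box at a distance comparable to $\delta^2$. The successive sojourn times $r_j\to\infty$ therefore satisfy $r_{j+1}=2r_j+O(1)$.

Let $\chi=\pm1$ on the box around $A_\pm$, and let $x\in S\times O$. The motion in $B$ does not depend on $T$. Suppose that the $j$th sojourn $[t_1,t_*]$ takes place near $A_+$, and let $t_2$ be the end of the next sojourn. For large $j$,
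\[
s(t_*)-\max(s(t_1),s(t_2))=r_j,\qquad t_*=(2+o(1))r_j .
\]
So Lemma~\ref{lem:hill} gives $\min_z\Delta(x,z)\ge\rho e^{\nu t_1}$ for all $T\ge2t_2$. As $t_1$ can be taken arbitrarily large, the claim follows.
\end{proof}

\section{Conclusion}

For incompressible flows on a closed manifold, an exponential $C^1$ turnpike of the velocity toward a smooth steady field always lifts to an exponential trim turnpike in measure, at any smaller rate. Preservation of volume takes over the role that compactness plays in \cite{FMOW24}. When the topological entropy exceeds the turnpike rate, the midpoint trim may have to be replaced, and we did this by matching particle paths with steady paths.

Several questions remain open. The $L^1$ turnpike is exponential on surfaces and need not be in dimension five, while dimensions three and four are undecided. We have not treated domains with boundary. We have also left $g_T$ free. Prescribing it would couple the reconstruction to the reduced problem, and the velocity estimate itself would then have to be reconsidered.

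\end{document}
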